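# The Exact Universal Rate of Convergence for L-Statistics with Almost All Bounded Arrays of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Rao and Tomkins gave a law of the logarithm for $\sum_i c_{i,n}H(X_{i:n})$. Once the law of $X$ and a square integrable $H(X)$ are fixed, it holds for almost every array of bounded i.i.d. weights. We show that, for nondegenerate weights, the exceptional set of arrays cannot be chosen independently of $H$, and we find the rate that replaces $\sqrt{n\log n}$. For almost every array, the centered statistic is $o(n^{3/4})$ almost surely whenever $E|H(X)|^p<\infty$ for some $p>4/3$. For continuously distributed $X$, no better rate holds for all bounded continuous $H$, whatever the centering. The condition $p>4/3$ is sharp. If the composition of $H$ with the quantile function has Sobolev smoothness $s\in(0,1/2)$, the exact universal rate is $n^{3/4-s/2}$. At $s=1/2$, one set of arrays gives the law of the logarithm for all such functions and, after a change of centering, the law of the iterated logarithm and the central limit theorem.

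## 1 Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with distribution function $F$ and quantile function $F^{\leftarrow}$. Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics. We study the L-statistics $\sum_{i=1}^n c_{i,n}H(X_{i:n})$, where $H$ is a Borel function. With $h=H\circ F^{\leftarrow}$, this sequence has the same law as
$$L_n(h)=\sum_{i=1}^n c_{i,n}h(U_{i:n}),\qquad n\ge1,$$
where $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$.

Fix a probability measure $\nu$ on the line with bounded support, mean $\bar c$ and variance $\tau^2>0$. Let $P'$ be the measure on triangular arrays under which the $c_{i,n}$ are independent with law $\nu$. The phrase "almost every array" refers to $P'$, while $P$, $E$ and "a.s." refer to the sample. Put $\mu=\bar c\int_0^1h$.

For weights generated by a regular score function and $h$ a difference of monotone functions, the limit theory is classical; see Wellner (1977) and Shorack and Wellner (1986). Li, Rao and Tomkins (1997) removed monotonicity from the law of the iterated logarithm (LIL) and the central limit theorem (CLT) for Lipschitz scores. Li, Liu and Rosalsky (2008) continued that work to infinite variance. For general weights, Section 4 of Li, Rao and Tomkins (1997) states the following *law of the logarithm*: given $h\in L^2$, almost every array satisfies
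$$\limsup_{n\to\infty}\ \pm\frac{L_n(h)-n\mu}{\sqrt{2n\log n}}=\tau\|h\|_2\quad\text{a.s.}\tag{1.1}$$

In (1.1), $F$ and $H$ are chosen before the array. In the other theorems just mentioned, one array serves every admissible $F$ and $H$. We ask whether (1.1) can be improved in this respect. The question is modeled on the return times theorem of Bourgain, Furstenberg, Katznelson and Ornstein (1989).

For a typical fixed array and all bounded $h$, the best bound we know is $o(n)$, from the strong law of van Zwet (1980); see also Norvaiša (1994). The next two examples suggest different answers.

**Example 1.1** Suppose that the sample is not ordered. If $|c_{i,n}|\le1$, $EH(X)=0$ and $EH^2(X)=1$, then
$$\limsup_{n\to\infty}\frac{|\sum_{i=1}^n c_{i,n}H(X_i)|}{\sqrt{2n\log n}}\le1\quad\text{a.s.}$$
This is the sharp form, due to Chen and Hao (2011), of a theorem of Li, Rao and Wang (1995). Extensions appear in Li and Tomkins (2003) and Panja and Saha (2026). No array is exceptional here.

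**Example 1.2** Let the weights be random signs, and let $b_{i,n}$ be the density of $U_{i:n}$. Then
$$\sup_{|h|\le1}EL_n(h)=\int_0^1\Big|\sum_ic_{i,n}b_{i,n}(x)\Big|\,dx .$$
Since $\sum_ib_{i,n}^2(x)$ has order $n^{3/2}$ in the interior of $(0,1)$, this supremum typically has order $n^{3/4}$. However, the maximizer changes with $n$, and a large mean could be removed by centering.

We prove that Example 1.2 gives the right answer, even for one continuous $h$ and arbitrary centering, and with no logarithmic correction. We also determine how much Sobolev smoothness restores (1.1).

The proofs start from the following decomposition. Put $\varepsilon_{i,n}=c_{i,n}-\bar c$ and write
$$L_n(h)-n\mu=\bar c\sum_{i=1}^n\big(h(U_i)-Eh(U)\big)+T_n(h),\qquad T_n(h)=\sum_{i=1}^n\varepsilon_{i,n}h(U_{i:n}).\tag{1.2}$$
For the upper bound we reveal the median, then the quartiles, and so on, in the spirit of the dyadic scheme of Komlós, Major and Tusnády (1975). The conditional means of $T_n(h)$ are expressed through inner products of $h$ with random Bernstein polynomials. Polynomials from different rows are nearly orthogonal, so one function can correlate strongly with only a few rows. This is what removes the logarithms. For the lower bound we choose $h$ to make the covariance of $T_n(h)$ with the sample mean large.

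Section 2 gives the exact rates. Section 3 proves a universal form of (1.1) and treats two endpoints. Section 4 concerns the LIL and the CLT.

## 2 Main Results

Write $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue norms and inner product on $(0,1)$. Let $e_0=1$ and $e_k(x)=\sqrt2\cos\pi kx$ for $k\ge1$. The Sobolev space $W^s$ consists of those $h\in L^2$ for which
$$\|h\|_{(s)}^2=\sum_{k\ge0}(1+k)^{2s}\langle h,e_k\rangle^2<\infty.$$
Let $C^s$ be the space of Hölder functions of order $s$ on $[0,1]$, with $C^0=C[0,1]$. The Banach space $C^s\cap W^s$ carries the sum of the two norms. A set is *residual* if it contains a dense $G_\delta$.

There is a set $\Omega_0$ of arrays, **depending only on $\nu$**, with $P'(\Omega_0)=1$, for which all the theorems and examples below hold. It is the intersection of the countably many sets of full measure produced in the proofs.

**Theorem 2.1 (Necessary and Sufficient Condition for a Universal Rate)** *Fix an array in $\Omega_0$, a number $p>4/3$ and a positive sequence $\{a_n\}$. The following are equivalent.*

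(a) $\liminf_n a_n/n^{3/4}>0$.

(b) *For every $h\in L^p$, $\ (L_n(h)-n\mu)/a_n\to0$ a.s.*

(c) *For every $h\in C[0,1]$ there are constants $A_n$ such that $\{(L_n(h)-A_n)/a_n\}$ is bounded in probability.*

*If* (a) *fails, then every $h$ in a residual subset of $C[0,1]$ satisfies*
$$\limsup_{n\to\infty}\frac{|L_n(h)-A_n|}{a_n}=\infty\quad\text{a.s., for every real sequence }\{A_n\}.\tag{2.1}$$

**Theorem 2.2 (The Universal Rate under Smoothness)** *Fix an array in $\Omega_0$, a number $0<s<1/2$ and a positive sequence $\{a_n\}$. The following are equivalent.*

(a) $\liminf_n a_n/n^{3/4-s/2}>0$.

(b) *For every $h\in W^s$, $\ (L_n(h)-n\mu)/a_n\to0$ a.s.*

(c) *For every $h\in C^s\cap W^s$ there are constants $A_n$ such that $\{(L_n(h)-A_n)/a_n\}$ is bounded in probability.*

*If* (a) *fails, then* (2.1) *holds on a residual subset of $C^s\cap W^s$.*

**Remarks.** (i) If $F$ is continuous, then $H=h\circ F$ satisfies $H\circ F^{\leftarrow}=h$. Thus, for almost every array and every continuous $F$, some bounded continuous $H$ violates (1.1). This does not contradict Li, Rao and Tomkins, because $H$ depends on the array.

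(ii) A moment of any order above $4/3$ gives the same universal rate as boundedness and continuity together. Example 3.2 shows that order $4/3$ does not.

### Preliminaries

By scaling, assume $|\varepsilon_{i,n}|\le1$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $\nu$, on the exponents and, once it is fixed, on the array. They never depend on $n$ or $h$.

We use the inequality of Talagrand (1996); see also Ledoux (2001, Chapter 4). If $\Phi$ is a convex function of independent variables in $[-1,1]$, with Euclidean Lipschitz constant at most $\ell$, then
$$P'(|\Phi-E'\Phi|>t)\le C\exp(-\kappa t^2/\ell^2),\qquad t>0,\tag{2.2}$$
with absolute constants. We also use Khintchine's inequality: for $1\le r<\infty$, the $L^r(P')$ norm of $\sum_i\alpha_i\varepsilon_{i,n}$ lies between two positive constant multiples of $(\sum_i\alpha_i^2)^{1/2}$.

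Let $\Delta_n$ be the uniform distance between the empirical distribution function of $U_1,\dots,U_n$ and the identity on $[0,1]$. Then $\Delta_n\ge1/(2n)$ and $|U_{i:n}-i/n|\le\Delta_n$. By the theorems of Smirnov and Kolmogorov,
$$n\Delta_n=O\big(\sqrt{n\log\log n}\big)\ \text{ a.s.},\qquad \{\sqrt n\,\Delta_n\}\text{ is bounded in probability}.\tag{2.3}$$

The densities $b_{i,m}(x)=m\binom{m-1}{i-1}x^{i-1}(1-x)^{m-i}$ satisfy
$$\sum_ib_{i,m}=m,\qquad\sum_i|b_{i,m}'|\le2m^2,\qquad\sum_ib_{i,m}^2(x)\le\frac{Cm^{3/2}}{\sqrt{x(1-x)}}.\tag{2.4}$$
The last bound follows from the first and the usual estimate for the largest binomial probability.

For the next two lemmas, fix a rational $p\in(4/3,2]$. Put $\theta=3/4-1/p>0$ and choose $r$ with $p'<r<4$, where primes on exponents denote conjugates. Let $k_n$ be the largest integer with $2^{k_n}\le n^{1-\theta}$.

For $0\le k\le k_n$, the *cut points of level $k$* in row $n$ are $\lfloor j(n+1)/2^k\rfloor$, $0\le j\le2^k$. A *block of level $k$* is the set of integers strictly between two consecutive cut points. Its size $m$ satisfies $m\sim n2^{-k}$ as $n\to\infty$, uniformly over all blocks. We consider only rows so long that always $n^\theta/2\le m\le n$. Row $n$ has at most $2n$ blocks. A block of level $k<k_n$ consists of two blocks of level $k+1$ and the cut point between them.

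For a block $B=\{a+1,\dots,a+m\}$ of row $n$ and an interval $I=(u,v)\subset(0,1)$, define
$$g_B=m^{-3/4}\sum_{i=1}^m\varepsilon_{a+i,n}b_{i,m}\ \text{ on }(0,1),\qquad g_{B,I}(x)=g_B\Big(\frac{x-u}{v-u}\Big)\ \text{ on }I.$$
Both functions are zero elsewhere. Put $w_n(h)=\sup_{B,I}|\langle g_{B,I},h\rangle|$, where $B$ ranges over the blocks of row $n$.

**Lemma 2.3** *There is $q<\infty$ such that, for almost every array and some $n_0$ depending on the array,*
$$\|g_B\|_r\le C\quad\text{for all blocks of all rows }n\ge n_0,\tag{2.5}$$
$$\sum_{n\ge n_0}w_n(h)^q\le C\|h\|_p^q\quad\text{for all }h\in L^p.\tag{2.6}$$

**Proof** By Khintchine's inequality and (2.4),
$$E'\|g_B\|_r^r\le C\int_0^1(x(1-x))^{-r/4}dx<\infty.$$
Jensen's inequality gives $|\sum_iv_ib_{i,m}/m|^r\le\sum_i|v_i|^rb_{i,m}/m$. Since $r\ge2$, the convex function $\|g_B\|_r$ of the weights therefore has Lipschitz constant at most $m^{1/4-1/r}$. By (2.2), for a suitable constant $C_0$,
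$$P'(\|g_B\|_r>C_0)\le C\exp(-\kappa m^{2/r-1/2}).$$
These probabilities are summable over all blocks and rows. This proves (2.5), with constant $C_0$.

Next we show that, after increasing $n_0$,
$$|\langle g_{B,I},g_{B',I'}\rangle|\le n^{-\theta/8}\tag{2.7}$$
for all $I,I'$ and all blocks $B,B'$ in rows $n>n'\ge n_0$. Condition on row $n'$, suppose that $\|g_{B'}\|_r\le C_0$, and put $f=g_{B',I'}$. Then $\langle g_{B,I},f\rangle=\sum_i\alpha_i\varepsilon_{a+i,n}$, where
$$\alpha_i=m^{-3/4}|I|\int_0^1b_{i,m}(t)f(u+t|I|)\,dt .$$
Jensen's inequality and (2.4) give $\sum_i\alpha_i^2\le m^{-1/2}\|f\|_2^2\le Cn^{-\theta/2}$. Hence the inner product exceeds $n^{-\theta/8}/2$ in absolute value with conditional probability at most $C\exp(-\kappa n^{\theta/4})$.

There are polynomially many choices of $n',B,B'$ and of intervals with endpoints in $n^{-2}\mathbb Z$. The Borel–Cantelli lemma thus gives the bound $n^{-\theta/8}/2$ for all these choices when $n$ is large.

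By (2.4), both $g_B$ and $g_{B'}$ are bounded by $n^{1/4}$ and have total variation at most $4n^{5/4}$ on the line. Also $g_{B,I}=\int1_{(u+t(v-u),\infty)}\,dg_B(t)$ almost everywhere. Rounding $u$ and $v$ to the grid therefore changes $g_{B,I}$ by at most $4n^{-3/4}$ in $L^1$. Rounding both intervals changes the inner product by at most $8n^{-1/2}$. This proves (2.7).

The last step is a Bessel inequality for nearly orthogonal vectors; compare Bombieri (1971). Select any one function $f_n=g_{B,I}$ from each row $n\ge n_0$. With $q_0=32/\theta$, (2.5), (2.7) and Hölder's inequality give
$$\Big\|\sum_n\lambda_nf_n\Big\|_2^2\le C_0^2\sum_n\lambda_n^2+\Big(\sum_n|\lambda_n|n^{-\theta/16}\Big)^2\le C\|\lambda\|_{\ell^{q_0'}}^2 .$$
By duality, $h\mapsto(\langle f_n,h\rangle)_n$ is bounded from $L^2$ to $\ell^{q_0}$. By (2.5), it is bounded from $L^{r'}$ to $\ell^\infty$. Since $r'<p\le2$, the Riesz–Thorin theorem makes it bounded from $L^p$ to some $\ell^q$ with $q<\infty$. Neither $q$ nor the bound depends on the selection. Choosing $f_n$ with $|\langle f_n,h\rangle|\ge w_n(h)/2$ proves (2.6). □

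**Lemma 2.4** *Put $h^{[n]}=h1_{\{|h|\le n^{1/p}\}}$. There is $Q\ge4$ such that, for almost every array,*
$$\sup_{\|h\|_p\le1}\ \sum_{n\ge1}E\big|n^{-3/4}T_n(h^{[n]})\big|^Q<\infty.\tag{2.8}$$
*Moreover, for almost every array,*
$$E\sup_{n\ge1}n^{-3/2}T_n(h)^2\le C\|h\|_2^2\quad\text{for all }h\in L^2.\tag{2.9}$$

**Proof** Fix an array as in Lemma 2.3, a function with $\|h\|_p\le1$, and $Q\ge4$. Since $|T_n(h^{[n]})|\le n^2$, it suffices to consider large $n$. Write $f=h^{[n]}$, $U_{0:n}=0$ and $U_{n+1:n}=1$.

Let $\mathcal F_k$ be generated by the order statistics at the cut points of level $k$. For a block $B$ of that level, let $I_B$ be the interval between the order statistics at its two neighboring cut points. Given $\mathcal F_k$, the blocks are independent, and each carries an ordered uniform sample from $I_B$. Thus, for $\phi\in L^1$,
$$Y_B(\phi):=E\Big[\sum_{i\in B}\varepsilon_{i,n}\phi(U_{i:n})\,\Big|\,\mathcal F_k\Big]=\frac{m^{3/4}}{|I_B|}\langle g_{B,I_B},\phi\rangle,\qquad |Y_B(\phi)|\le\frac m{|I_B|}\int_{I_B}|\phi|.\tag{2.10}$$
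Define
$$S_k(\phi)=\Big(\sum_{B\text{ of level }k}Y_B(\phi)^2\Big)^{1/2},\qquad V=\Big(\sum_{i\le n}f(U_i)^2\Big)^{1/2}.$$
The independent variables $n^{-2/p}f(U_i)^2$ lie in $[0,1]$, and their means sum to at most $1$. Hence $E\exp(n^{-2/p}V^2)\le e^{e-1}$, and $\|V\|_{L^Q(P)}\le Cn^{1/p}$.

*Step 1: the martingale.* Put $M_k=E[T_n(f)\mid\mathcal F_k]$, so that $|M_0|=S_0(f)$. For $k<k_n$,
$$M_{k+1}-M_k=\sum_{B\text{ of level }k}\big(Z_B-E[Z_B\mid\mathcal F_k]\big).$$
Here $Z_B=Y_{B'}(f)+\varepsilon_{i,n}f(U_{i:n})+Y_{B''}(f)$ when $B$ splits as $B'\cup\{i\}\cup B''$. The $Z_B$ are conditionally independent. Conditional symmetrization and Khintchine's inequality for random signs give
$$\|M_{k+1}-M_k\|_{L^Q(P)}\le C\Big\|\Big(\sum_BZ_B^2\Big)^{1/2}\Big\|_{L^Q(P)}\le C\|S_{k+1}(f)+V\|_{L^Q(P)}.$$

The same argument applies to $T_n(f)-M_{k_n}$, with $Z_B=\sum_{i\in B}\varepsilon_{i,n}f(U_{i:n})$. Blocks of level $k_n$ have size at most $3n^\theta$, so in this case $\sum_BZ_B^2\le3n^\theta V^2$. Since $1/p=3/4-\theta$ and $k_n=O(\log n)$, we obtain
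$$\|T_n(f)\|_{L^Q(P)}\le C\sum_{k=0}^{k_n}\|S_k(f)\|_{L^Q(P)}+Cn^{3/4-\theta/2}.\tag{2.11}$$

*Step 2: the square functions.* Let $G$ be the event that $2^{-k-1}\le|I_B|\le2^{-k+1}$ for every $k\le k_n$ and every block of level $k$. Since $|I_B|$ is distributed as $U_{m+1:n}$, the binomial Chernoff bounds give $P(G^c)\le Cn\exp(-\kappa n^\theta)$.

By (2.10), we always have $S_k(f)\le n^2$, and on $G$,
$$S_k(h-f)\le Cn\|h-f\|_1\le Cn^{1/p}.$$
On $G$ we also have $m^{3/4}/|I_B|\le Cn^{3/4}2^{k/4}$. By (2.5), $\|g_{B,I}\|_{p'}\le C|I|^{1-1/p}$. Therefore
$$|Y_B(h)|\le Cn^{3/4}\min\big\{2^{-k\theta}\|h1_{I_B}\|_p,\ 2^{k/4}w_n(h)\big\}.$$
The $2^k$ intervals $I_B$ are disjoint and $p\le2$. Thus, on $G$,
$$S_k(h)\le Cn^{3/4}\min\{2^{-k\theta},\,2^kw_n(h)\}.$$
The sum of the last minimum over $k\ge0$ is at most $Cw_n(h)^\beta$, where $\beta=\theta/(1+\theta)$. Substituting in (2.11),
$$\|n^{-3/4}T_n(h^{[n]})\|_{L^Q(P)}\le C\big(w_n(h)^\beta+n^{-\theta/2}\big).$$
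Choose $Q$ with $\beta Q\ge q$ and $\theta Q>2$. Then (2.6) yields (2.8).

*Step 3: the maximal inequality.* Take $p=2$ and $\|h\|_2=1$. We have
$$\sup_nn^{-3/4}|T_n(h-h^{[n]})|\le\sum_{i\ge1}i^{-3/4}|h(U_i)|1_{\{|h(U_i)|>\sqrt i\}}.$$
The right side has mean at most $\sum i^{-5/4}$ and variance at most $\sum i^{-3/2}$. Together with (2.8) and homogeneity, this proves (2.9). □

The next lemma controls low frequencies. For continuous $f$, put
$$T_n^0(f)=\sum_{i=1}^n\varepsilon_{i,n}f(i/n),\qquad R_n(f)=T_n(f)-T_n^0(f).$$

**Lemma 2.5** *For almost every array, a.s., for all large $n$ and all integers $1\le K\le\sqrt n$,*
$$\sum_{k<K}T_n(e_k)^2\le Cn(K+\log n),\tag{2.12}$$
$$\sum_{k<K}R_n(e_k)^2\le Cn\Delta_n^2K^2(K+\log n).\tag{2.13}$$

**Proof** Fix a sample sequence for which $\Delta_n\log n\to0$. The square roots of the two left sides are convex functions of row $n$. Their $P'$-means are at most $(2nK)^{1/2}$ and $(2\pi^2n\Delta_n^2K^3)^{1/2}$.

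Their squared Lipschitz constants are the suprema of $\sum_if(U_i)^2$ and $\sum_i(f(U_{i:n})-f(i/n))^2$ over $f\in\operatorname{span}\{e_k:k<K\}$ with $\|f\|_2=1$. Such an $f$ has $\|f'\|_2\le\pi K$. Integration by parts gives
$$\sum_if(U_i)^2\le n+n\Delta_n\int_0^1|(f^2)'|\le n(1+2\pi K\Delta_n).$$
The Cauchy–Schwarz inequality gives
$$\sum_i\big(f(U_{i:n})-f(i/n)\big)^2\le\Delta_n\sum_i\int_0^1f'(x)^21_{\{|x-i/n|\le\Delta_n\}}dx\le4\pi^2n\Delta_n^2K^2.$$
Apply (2.2) with $t=C\ell\sqrt{\log n}$, so that each exceptional probability is $O(n^{-3})$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. □

We turn to the lower bound. Let $L_n^*$ and $T_n^*$ be formed from an independent copy of the sample and the same array. For integers $0\le k<N$, define the tent function
$$\varphi_{N,k}(x)=\max\{0,\min(Nx-k,\ k+1-Nx)\}.$$

**Lemma 2.6** *For almost every array and all large $n$, there is a function $f_n$ with $|f_n|\le1$ and Lipschitz constant at most $\sqrt n$ such that*
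$$P\big(|L_n(f_n)-L_n^*(f_n)|>\kappa n^{3/4}\big)\ge\kappa.$$

**Proof** Let $N=\lfloor\sqrt n\rfloor$ and $\psi=(12/n)^{1/2}\sum_{i\le n}(U_i-1/2)$. Then $E\psi=0$ and $E\psi^2=1$. Given $U_{i:n}=x$, the sample has $i-1$ uniform points in $(0,x)$ and $n-i$ in $(x,1)$. Hence $E[\psi\mid U_{i:n}=x]=(3/n)^{1/2}((n+1)x-i)$, and
$$\gamma_{ik}:=E[\psi\varphi_{N,k}(U_{i:n})]=\sqrt{3/n}\int_0^1\varphi_{N,k}(x)\big((n+1)x-i\big)b_{i,n}(x)\,dx.$$

Suppose that $N/3\le k\le2N/3$ and $(k-2)/N\le i/(n+1)\le(k-1)/N$. On the support of $\varphi_{N,k}$, for large $n$, we have $x\in[1/4,3/4]$ and $\sqrt n\le(n+1)x-i\le4\sqrt n$. Stirling's formula gives $b_{i,n}(x)\ge\kappa\sqrt n$ there. Since $\int\varphi_{N,k}=1/(4N)$, it follows that $\gamma_{ik}\ge\kappa$. For each such $k$ there are at least $\sqrt n-1$ such $i$, so $\sum_i\gamma_{ik}^2\ge\kappa\sqrt n$.

For $\eta\in\{-1,1\}^N$ put $f_\eta=\sum_k\eta_k\varphi_{N,k}$, and consider
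$$\Phi=\max_\eta E[\psi T_n(f_\eta)]=\sum_k\Big|\sum_i\gamma_{ik}\varepsilon_{i,n}\Big|.$$
Khintchine's inequality gives $E'\Phi\ge\kappa n^{3/4}$. Since $|E\psi f_\eta(U_{i:n})|\le1$, the convex function $\Phi$ has Lipschitz constant at most $\sqrt n$. By (2.2) and the Borel–Cantelli lemma, almost every array has $\Phi\ge\kappa n^{3/4}$ for all large $n$.

Let $f_n$ be a maximizing $f_\eta$. Then $\operatorname{Var}T_n(f_n)\ge\Phi^2\ge\kappa n^{3/2}$, while (2.8) gives $ET_n(f_n)^4\le Cn^3$. The Paley–Zygmund inequality, applied to $(T_n(f_n)-T_n^*(f_n))^2$, proves the assertion with $T$ in place of $L$. By (1.2), passing to $L$ adds a centered variable of variance $O(n)$, which only changes $\kappa$. □

The last lemma is the uniform boundedness principle for convergence in probability. The argument goes back to Saks (1927).

**Lemma 2.7** *Let $\Lambda_n$ be linear maps from a Banach space to random variables, each continuous in probability. Suppose that $\|h_n\|\le1$ and $P(|\Lambda_nh_n|>K_n)\ge\kappa$ for all large $n$, where $\limsup K_n=\infty$. Then, for all $h$ in a residual set, $\{\Lambda_nh\}$ is not bounded in probability.*

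**Proof** The sets $\mathcal A_j=\{h:\sup_nP(|\Lambda_nh|>j)\le\kappa/3\}$ are closed. Their union contains every $h$ for which $\{\Lambda_nh\}$ is bounded in probability. If $\mathcal A_j$ contained a closed ball of radius $\rho>0$, subtracting its center would give $P(|\Lambda_nh_n|>2j/\rho)\le2\kappa/3$ for all $n$, a contradiction. Thus each $\mathcal A_j$ is nowhere dense. □

### Proofs of the theorems

**Proof of Theorem 2.1** To prove that (a) implies (b), we may assume that $p\in(4/3,2)$ is rational and $\|h\|_p\le1$. By (2.8), $T_n(h^{[n]})=o(n^{3/4})$ a.s. Since $\max_{i\le n}|h(U_i)|=o(n^{1/p})$ a.s., eventually $T_n(h)=T_n(h^{[n]})$. The first sum in (1.2) is $o(n^{1/p})$ a.s. by the Marcinkiewicz–Zygmund strong law. This proves (b). Clearly (b) implies (c).

We prove the remaining assertions for both theorems together. Let $0\le s<1/2$ and suppose that $\liminf a_n/n^{3/4-s/2}=0$. The functions of Lemma 2.6 satisfy $|f_n(x)-f_n(y)|\le\min(2,\sqrt n|x-y|)$, so their $C^s$ norms are at most $Cn^{s/2}$. Integration by parts gives $\|f_n\|_{(1)}\le C\sqrt n$, and so
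$$\|f_n\|_{(s)}\le\|f_n\|_2^{1-s}\|f_n\|_{(1)}^s\le Cn^{s/2}.$$
Apply Lemma 2.7 on $C^s\cap W^s$ with
$$\Lambda_n=(L_n-L_n^*)/a_n,\qquad h_n=f_n/(Cn^{s/2}),\qquad K_n=\kappa n^{3/4-s/2}/a_n.$$
For $h$ in a residual set, $\{\Lambda_nh\}$ is not bounded in probability. Then neither is $\{(L_n(h)-A_n)/a_n\}$, for any constants $A_n$. So (c) fails, and the upper limit in (2.1) is infinite with positive probability. That upper limit is invariant under finite permutations of the sample. The Hewitt–Savage law now gives (2.1). □

**Proof of Theorem 2.2** Only the implication from (a) to (b) needs proof. For later use we allow $0<s\le1/2$. When $4^j\le n<4^{j+1}$, let $\Pi_n$ be the orthogonal projection onto $\operatorname{span}\{e_k:k<2^j\}$. By (2.9),
$$\sum_jE\max_{4^j\le n<4^{j+1}}\frac{T_n(h-\Pi_nh)^2}{n^{3/2-s}}\le C\sum_j4^{js}\sum_{k\ge2^j}\langle h,e_k\rangle^2\le C\|h\|_{(s)}^2.$$
Therefore
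$$T_n(h-\Pi_nh)=o(n^{3/4-s/2})\quad\text{a.s.}\tag{2.14}$$

Put $d_n=n^{3/4-s/2}$ if $s<1/2$, and $d_n=\sqrt{n\log n}$ if $s=1/2$. Summing (2.12) over dyadic ranges of $k$ gives, a.s. for large $n$,
$$\sum_{k<2^j}(1+k)^{-2s}T_n(e_k)^2\le Cn\sum_{l=0}^j4^{-ls}(2^l+\log n)\le Cd_n^2.$$
By the Cauchy–Schwarz inequality and (2.14),
$$\limsup_n|T_n(h)|/d_n\le C\|h\|_{(s)}\quad\text{a.s.}\tag{2.15}$$

Now let $s<1/2$. For a fixed cosine polynomial $f$, (2.12) gives $T_n(f)=O(\sqrt{n\log n})=o(d_n)$. Such polynomials are dense in $W^s$, so applying (2.15) to $h-f$ shows that $T_n(h)=o(d_n)$ a.s. The first sum in (1.2) is $o(d_n)$ by the classical LIL. □

## 3 Applications and Examples

We first give a class of functions for which the exceptional set in (1.1) can be fixed in advance. Let $\mathcal M$ be the set of differences of two nondecreasing functions in $L^2(0,1)$.

**Theorem 3.1 (A Universal Law of the Logarithm)** *For every array in $\Omega_0$,* (1.1) *holds for every $h\in W^{1/2}+\mathcal M$. In particular, it holds for $H(x)=x$ and every $F$ with finite variance.*

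Thus the counterexamples of Section 2 depend on the generality in $H$ that Li, Rao and Tomkins allowed.

**Proof** The first sum in (1.2) is $o(\sqrt{n\log n})$ a.s., so we need only consider $T_n$.

Let $f\ne0$ be a cosine polynomial with rational coefficients. Fix a sample for which $n^{-1}\sum_{i\le n} f(U_i)^2\to\|f\|_2^2$. Under $P'$, the variables $T_n(f)$ are independent, and each is a sum of independent, uniformly bounded, centered terms. Kolmogorov's exponential bounds give, for each $x>0$,
$$P'\big(\pm T_n(f)>x\tau\|f\|_2\sqrt{2n\log n}\big)=n^{-x^2+o(1)}.$$
By the two Borel–Cantelli lemmas and Fubini's theorem, almost every array satisfies (1.1) for all of these countably many $f$. Density and (2.15) extend (1.1) to $W^{1/2}$.

To handle $\mathcal M$, we show that almost every array satisfies, for all large $n$,
$$\Big|\sum_{i\in A}\varepsilon_{i,n}\Big|\le C\sqrt{|A|\log n}\quad\text{for all integer intervals }A\subset[1,n],\tag{3.1}$$
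$$\Big|\sum_i\varepsilon_{i,n}x_i\Big|\le C\Big(\log n\sum_ix_i^2\Big)^{1/2}\quad\text{for all monotone }x\in\mathbb R^n.\tag{3.2}$$
The first bound follows from (2.2) and a union bound. The second is of a kind familiar in isotonic regression; see Zhang (2002).

To prove (3.2), take positive and negative parts and reverse the row if necessary. We may then assume $x_1\ge\dots\ge x_n\ge0$. Let $\xi_j$ be the largest absolute initial partial sum of the $\varepsilon_{i,n}$ with $2^j\le i<2^{j+1}$ and $i\le n$. By Abel summation,
$$\Big|\sum_i\varepsilon_{i,n}x_i\Big|\le\sum_jx_{2^j}\xi_j\le\Big(2\sum_ix_i^2\Big)^{1/2}\Big(\sum_j2^{-j}\xi_j^2\Big)^{1/2}.$$
The last factor is convex and $1$-Lipschitz in the row. By Doob's inequality its mean is $O(\sqrt{\log n})$. Now (2.2) gives (3.2).

Let $h\in L^2$ be nondecreasing and put $h_K=\max(-K,\min(h,K))$. Then $h-h_K$ is nondecreasing. Let $f$ be a nondecreasing Lipschitz function with $|f|\le K$; it belongs to $W^{1/2}$. In the identity
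$$h_K-f=\int_{-K}^K\big(1_{\{h_K>y\}}-1_{\{f>y\}}\big)\,dy,$$
each integrand is, up to sign, the indicator of an interval. By (3.1) and the Cauchy–Schwarz inequality,
$$|T_n(h_K-f)|\le C\Big(K\log n\sum_{i\le n}|h_K-f|(U_i)\Big)^{1/2}.$$
Together with (3.2) and the strong law, this gives
$$\|h-f\|_2+\limsup_n\frac{|T_n(h-f)|}{\sqrt{n\log n}}\le C\|h-h_K\|_2+C\big(K\|h_K-f\|_1\big)^{1/2}\quad\text{a.s.}$$
The right side can be made arbitrarily small by choosing first $K$ and then $f$. Approximating each monotone summand in this way extends (1.1) from $W^{1/2}$ to $W^{1/2}+\mathcal M$. □

**Example 3.2 (The moment $4/3$ is insufficient)** *For every array in $\Omega_0$ there is $h\in L^{4/3}$ with $\limsup_n|L_n(h)-n\mu|/n^{3/4}=\infty$ a.s.*

Choose $d>0$ with $\pi_0=P'(\varepsilon_{1,1}>d)\in(0,1)$, and put $l_n=\lfloor\log n/\log(1/\pi_0)\rfloor$. Since $\pi_0^{l_n}\ge1/n$, almost every array has infinitely many rows in which $\varepsilon_{1,n},\dots,\varepsilon_{l_n,n}$ all exceed $d$.

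Let $\rho_n=l_n/(2n)$ and $h_n=\rho_n^{-3/4}1_{(0,\rho_n)}$, so that $\|h_n\|_{4/3}=1$. With probability tending to one, the number of sample points in $(0,\rho_n)$ lies between $l_n/4$ and $l_n$. In the rows just selected, this event implies
$$T_n(h_n)\ge\kappa n^{3/4}(\log n)^{1/4}.$$
Lemma 2.7, applied along these rows, gives $h\in L^{4/3}$ for which $\{n^{-3/4}T_n(h)\}$ is not bounded in probability. The Marcinkiewicz–Zygmund law, (1.2) and the Hewitt–Savage law give the assertion.

**Example 3.3 (Hölder smoothness $1/2$ is insufficient)** *For every array in $\Omega_0$ there is $h\in C^{1/2}$ with $\limsup_n|L_n(h)-n\mu|/\sqrt{n\log n}=\infty$ a.s.*

For signs $\eta_{jk}$, consider the Schauder sums
$$f_\eta=\sum_{j\ge0:\,2^j\le n^{1/4}}2^{-j/2}\sum_{k<2^j}\eta_{jk}\varphi_{2^j,k}.$$
They are uniformly bounded in $C^{1/2}$, because $\sum_j2^{-j/2}\min(1,2^jt)\le C\sqrt t$. Let $\Phi=\max_\eta T_n^0(f_\eta)$. Since $\sum_i\varphi_{2^j,k}(i/n)^2\ge\kappa n2^{-j}$, Khintchine's inequality gives $E'\Phi\ge\kappa\sqrt n\log n$. The Lipschitz constant of $\Phi$ is at most $C\sqrt n$. By (2.2), almost every array has $\Phi\ge\kappa\sqrt n\log n$ for all large $n$.

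The coefficients of the linear form $R_n(\varphi_{2^j,k})$ are at most $2^j\Delta_n$ in absolute value. By (2.2), the Borel–Cantelli lemma and Fubini's theorem, almost every array satisfies $|R_n(\varphi_{2^j,k})|\le C2^j\Delta_n\sqrt{n\log n}$ for all the relevant $j,k$, a.s. for large $n$. Hence, by (2.3),
$$\max_\eta|R_n(f_\eta)|\le Cn^{7/8}\Delta_n\sqrt{\log n}=o(\sqrt n)\quad\text{a.s.}$$
The function attaining $\Phi$ depends only on the array, and it satisfies $T_n(f_\eta)\ge\kappa\sqrt n\log n$ with probability tending to one. Apply Lemma 2.7 to $T_n/\sqrt{n\log n}$ on $C^{1/2}$. The assertion follows from (1.2), the classical LIL and the Hewitt–Savage law.

## 4 The Law of the Iterated Logarithm and the Central Limit Theorem

Li, Rao and Tomkins deduced from (1.1) that the LIL fails for almost every array. For $h\in W^{1/2}$, this failure is caused entirely by the centering $n\mu$. Define the constants
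$$A_n(h)=n\mu+\sum_{i=1}^n(c_{i,n}-\bar c)(\Pi_nh)(i/n),\qquad\sigma=|\bar c|\sqrt{\operatorname{Var}h(U)}.$$

**Theorem 4.1 (Universal LIL and CLT)** *For every array in $\Omega_0$ and every $h\in W^{1/2}$,*
$$\limsup_{n\to\infty}\ \pm\frac{L_n(h)-A_n(h)}{\sqrt{2n\log\log n}}=\sigma\quad\text{a.s.},\qquad\frac{L_n(h)-A_n(h)}{\sqrt n}\xrightarrow{d}N(0,\sigma^2),$$
*where $\sigma=0$ is allowed. For every array in $\Omega_0$ and every $0\le s<1/2$, there is $h\in C^s\cap W^s$ for which both conclusions fail with every centering and every finite $\sigma$.*

**Proof** Let $4^j\le n<4^{j+1}$. By (2.13), a.s. for large $n$,
$$\sum_{k<2^j}\frac{R_n(e_k)^2}{1+k}\le Cn\Delta_n^2\sum_{l=0}^j2^l(2^l+\log n)\le Cn^2\Delta_n^2.$$
Thus $|R_n(\Pi_nh)|\le Cn\Delta_n\|h\|_{(1/2)}$. For a fixed cosine polynomial $f$, (2.13) gives $R_n(f)=o(n\Delta_n)$. By density, $R_n(\Pi_nh)=o(n\Delta_n)$ a.s. Combining this with (1.2), and with (2.14) for $s=1/2$, we obtain
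$$L_n(h)-A_n(h)=\bar c\sum_{i=1}^n\big(h(U_i)-Eh(U)\big)+o\big(\sqrt n+n\Delta_n\big)\quad\text{a.s.}$$
The two limit laws follow from (2.3) and the classical LIL and CLT. The last assertion follows from Theorems 2.1 and 2.2 with $a_n=\sqrt{n\log(n+1)}$. □

## References

Bombieri, E. (1971). A note on the large sieve. *Acta Arith.* **18**, 401–404.

Bourgain, J., Furstenberg, H., Katznelson, Y. and Ornstein, D. S. (1989). Appendix on return-time sequences. *Publ. Math. IHÉS* **69**, 42–45.

Chen, P. and Hao, C. (2011). A remark on the law of the logarithm for weighted sums of random variables with multidimensional indices. *Statist. Probab. Lett.* **81**, 1808–1812.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* Amer. Math. Soc., Providence.

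Li, D., Liu, D. and Rosalsky, A. (2008). On the law of the iterated logarithm for L-statistics without variance. *Bull. Inst. Math. Acad. Sinica (N.S.)* **3**, 417–432.

Li, D., Rao, M. B. and Tomkins, R. J. (1997). The law of the iterated logarithm and central limit theorem for L-statistics. Technical Report 97-13, Center for Multivariate Analysis, Penn State University. Journal version: *J. Multivariate Anal.* **78** (2001), 191–217.

Li, D., Rao, M. B. and Wang, X. (1995). On the strong law of large numbers and the law of the logarithm for weighted sums of independent random variables with multidimensional indices. *J. Multivariate Anal.* **52**, 181–198.

Li, D. and Tomkins, R. J. (2003). The law of the logarithm for weighted sums of independent random variables. *J. Theoret. Probab.* **16**, 519–542.

Norvaiša, R. (1994). Laws of large numbers for L-statistics. *J. Appl. Math. Stochastic Anal.* **7**, 125–143.

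Panja, S. and Saha, D. (2026). Weighted logarithm laws in non-commutative probability. arXiv:2611.10387.

Saks, S. (1927). Sur les fonctionnelles de M. Banach et leur application aux développements des fonctions. *Fund. Math.* **10**, 186–196.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

Talagrand, M. (1996). A new look at independence. *Ann. Probab.* **24**, 1–34.

van Zwet, W. R. (1980). A strong law for linear functions of order statistics. *Ann. Probab.* **8**, 986–990.

Wellner, J. A. (1977). A law of the iterated logarithm for functions of order statistics. *Ann. Statist.* **5**, 481–494.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30**, 528–555.
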